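# Debiasing Nearly Perfect Diffusion Guidance Is Hard in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference-time scaling aims to remove the bias of a guided diffusion model by spending more computation. We show that this is intractable in the worst case even when the guidance is nearly perfect. In our instances the scores are exact, and the target and guided probabilities of every event agree within a factor $1\pm\varepsilon$, up to an additive term exponentially small in the dimension $d$.

For algorithms that query the reward, the guidance and their derivatives, halving the bias can cost as much as rejection sampling from the unguided model, up to a constant factor. With a standard Gaussian prior and reward-gradient guidance at the Langevin scale, $2^{d/40}$ queries can fail to remove more than an exponentially small amount of bias. Under the SXDH assumption for pairing groups of two comparable orders, whose ratio determines $\varepsilon$, hardness extends to polynomial-time algorithms that see the whole instance, including linear inverse problems with an explicit product prior.

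We also prove an upper bound in finite precision. If the unnormalized target can be evaluated and the sampler covers it within a polynomial factor, estimating target probabilities reduces to statistical zero knowledge. That task is therefore not NP-hard unless the polynomial hierarchy collapses.

## 1 Introduction

A diffusion model produces a sample from $p_{\rm data}$ by simulating an SDE $dX_t=v(X_t,t)\,dt+V(t)\,dW_t$ (Song et al., 2021). At deployment one often wants the tilted law $q\propto p_{\rm data}\,e^{r}$ for a reward $r$. Guidance adds a term $V^2\nabla G$ to the drift, and its output law $\mu$ generally differs from $q$ (Chidambaram et al., 2024). Inference-time scaling tries to close this gap with sequential Monte Carlo (Wu et al., 2023; Skreta et al., 2025; Chen et al., 2025), replica exchange (He et al., 2025) or Metropolis correction (Zhu et al., 2026).

Wang et al. (2026) ask whether suboptimal guidance can be corrected without approximation. Their method, URGE, weights trajectories by Girsanov's formula, and its guarantee concerns the limit of many particles and small steps. They also show that conditioning an infinitesimal path weight on its endpoint gives the particle weight of FK-Corrector and AFDPS.

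Over the whole horizon, the same conditioning gives the ideal correction. If $\mathbb P^G$ is the guided path law and $\mathbb Q\ll\mathbb P^G$ has terminal marginal $q$, then

$$
\mathbb E_{\mathbb P^G}\Big[\frac{d\mathbb Q}{d\mathbb P^G}\,\Big|\,X_T\Big]=\frac{dq}{d\mu}(X_T).
\tag{1}
$$

This suggests a very favorable case for debiasing. Suppose that (1) is almost constant, so that the guidance finds every mode and gives it almost the right mass.

> **If guidance is already within a factor $1\pm\varepsilon$ of the target, can a feasible amount of computation improve it?**

Known finite-cost guarantees do not settle this. They control the value function or the Bellman error at intermediate times (Rohatgi et al., 2025; Golowich et al., 2026; Zhu and Lu, 2026; Zhu et al., 2026).

Known lower bounds do not settle it either. Posterior sampling can invert one-way functions (Gupta et al., 2024), solve NP-hard problems (Moitra et al., 2026), or require finding a hidden mode (He and Zhang, 2025). In those arguments the difficulty is to reach the target mass, and an accurate sampler would already have reached it.

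We answer the question negatively. In our instances, two families of modes are easy to sample and easy to recognize, but their relative size is hidden. The guided diffusion writes a sample with the help of a scratch register, and its noise then erases that register. Evaluating (1) would require counting the erased histories that lead to the same output.

**Contribution.**

- We prove a query lower bound for debiasing nearly perfect guidance that matches unguided rejection sampling up to a constant factor (Theorem 3.1). An exponential bound holds even when the guidance is half the reward and the prior is standard Gaussian (Theorem 3.2).
- Under a pairing assumption, we prove hardness for fully described instances, including linear inverse problems with exact scores (Theorem 3.3).
- In finite precision, we show that a sampler with polynomial coverage turns the normalizing constant into an entropy difference. This bounds the complexity of the estimation problem by statistical zero knowledge, SZK (Theorem 3.4).

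Several ingredients have earlier sources. Sampling correctors were studied by Canonne et al. (2018), and the birthday obstruction to estimating a sum from weighted samples appears in Motwani et al. (2007). Computation and erasure by noisy dynamics go back to Landauer (1961) and Bennett (1982). Binary priors with quadratic rewards encode hard problems in Bruna and Han (2024) and Moitra et al. (2026). Hiding the rank of a matrix in the exponent is a standard use of the Diffie–Hellman assumption (Boneh et al., 2008). Our upper bound combines universal hashing with the bias of the plug-in entropy estimator (Miller, 1955).

## 2 Methodology: Hiding a Mode Weight behind Accurate Guidance

Throughout, $d$ is sufficiently large, $\gamma=\mathcal N(0,I_d)$, $T=2d$ and $\eta_d=2^{-d/10}$. The constants $c,C>0$ and those in $O(\cdot)$ are absolute.

### 2.1 Reward Tilting with Accurate Guidance

We use the variance-preserving model with exact scores. Let $p_t$ be the law of $e^{-(T-t)}X+\sqrt{1-e^{-2(T-t)}}\,\xi$ for independent $X\sim p_{\rm data}$ and $\xi\sim\gamma$. The guided process is

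$$
dX_t=\Big(-X_t+2\nabla\log\frac{p_t}{\gamma}(X_t)+2\nabla G(X_t,t)\Big)dt+\sqrt2\,dW_t,
\qquad X_0\sim\gamma.
\tag{2}
$$

Let $\mu$ be the law of $X_T$, and let $q=p_{\rm data}e^r/Z$ be the target. We call $r$ or $G$ *regular* if it is smooth and its spatial gradient and Hessian are bounded by a fixed polynomial in $d$.

**Definition 2.1.** The guidance is *$(\varepsilon,\eta)$-accurate* if every Borel set $E$ satisfies

$$
|q(E)-\mu(E)|\le\varepsilon\,\mu(E)+\eta .
$$

Applying this to $E$ or its complement gives $\mathrm{TV}(\mu,q)\le\varepsilon/2+\eta$. It also shows that $dq/d\mu\in[1-2\varepsilon,1+2\varepsilon]$ outside a set of $\mu$-probability at most $2\eta/\varepsilon$.

In the *query model*, the algorithm knows the prior and has unlimited computation. One query returns either a fresh sample from $\mu$, or the values and all derivatives of $r$ and $G$ at a chosen point $(x,t)$. Queries may be adaptive. The model includes URGE, FK-Corrector and AFDPS, with any intermediate reward computed from the prior and from queries to $r$ and $G$.

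### 2.2 Discrete Perspective: Sets of Hidden Size

A *scheme* consists of a set $S\subset\{\pm1\}^n$ and a map $f:\{\pm1\}^m\to S$. Let $\nu$ be the law of $f$ on a uniform input. The first coordinate of a string is its *label*, and it splits $S$ into $S_+$ and $S_-$.

For a sign $\beta$, the scheme has *imbalance $\beta\varepsilon$ and error $\eta$* if

$$
\left|\frac{|S_+|}{|S|}-\frac{1+\beta\varepsilon}{2}\right|\le\eta,
\qquad
\mathrm{TV}\Big(\nu,\ \tfrac12\mathrm{Unif}(S_+)+\tfrac12\mathrm{Unif}(S_-)\Big)\le\eta .
$$

Such a sampler is nearly uniform on $S$, and improving it requires information about $\beta$. The next two lemmas hide a uniformly random $\beta$.

**Lemma 2.2 (Hidden size, query model).** Let $m\ge2n$, $\varepsilon\in(0,1/2]$ and $K\ge2$. There is a random scheme with imbalance $\beta\varepsilon$ and error $O(K2^{-n})$ with the following property. If an algorithm makes at most $N$ evaluations of $f$ and $N$ membership tests for $S$, and returns $\hat q\in[0,1]$, then

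$$
\mathbb E[\beta\hat q]\le\frac{N\varepsilon}{K}+O(N^2K2^{-n}).
$$

A *pairing generator* takes a security parameter $k$ and outputs, in polynomial time, groups $\mathbb G_1,\mathbb G_2,\mathbb G_3$ of a known prime order, their generators, and a nondegenerate bilinear map $\mathbb G_1\times\mathbb G_2\to\mathbb G_3$. All operations are efficient. Elements of $\mathbb G_1$ have unique, efficiently recognizable encodings.

Write $[z]_i$ for the $z$-th power of the generator of $\mathbb G_i$, applied coordinatewise to vectors. The symmetric external Diffie–Hellman assumption (SXDH) says that, for $i=1,2$ and independent uniform exponents, polynomial-time algorithms have negligible advantage in distinguishing $[(z_1,z_2,z_1z_2)]_i$ from $[(z_1,z_2,z_3)]_i$.

**Assumption 2.3.** There are constants $0<\varepsilon_0\le\varepsilon_1<1$ and two pairing generators satisfying SXDH whose orders $P,P'$ always obey

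$$
\varepsilon:=\frac{P'-P}{P'+P}\in[\varepsilon_0,\varepsilon_1].
$$

One SXDH generator that outputs $k$-bit orders suffices for $[\varepsilon_0,\varepsilon_1]=[1/3,7/9]$: run it with parameters $k$ and $k+2$. Small values of $\varepsilon$ require SXDH for groups whose orders are correspondingly close.

**Lemma 2.4 (Hidden size, explicit circuits).** Under Assumption 2.3, one can sample in polynomial time a scheme with $n\ge k$, $m=8n+1$, imbalance $\beta\varepsilon$ and error $O(2^{-n})$, such that:

1. The map $f$ is given by a Boolean circuit.
2. We have $S=\{s:As=b\}$ for an integer matrix $A$ with $\|A\|_{\rm op}\le3\sqrt n$ and an integer vector $b$.
3. For every polynomial-time algorithm that receives $(f,A,b,\varepsilon)$ and returns $\hat q\in[0,1]$, the correlation $\mathbb E[\beta\hat q]$ is negligible.

Both lemmas are proved in Appendix B.

### 2.3 Diffusion Perspective: Running a Scheme as Guidance

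We use a scratch register $a\in\mathbb R^m$ and an output register $y\in\mathbb R^n$. Set $R=d^5$ and $\Lambda=dR$. Fix smooth, efficiently computable functions with values in $[0,1]$ as follows.

- The function $\chi_0$ is even, vanishes on $[-\frac12,\frac12]$, and equals one outside $(-1,1)$. Put $\chi(z)=\prod_i\chi_0(z_i)$.
- The function $\zeta_0$ is even, equals one on $[-2,2]$, and vanishes outside $[-3,3]$. Put $\zeta(a,y)=\prod_i\zeta_0(a_i/R)\prod_j\zeta_0(y_j/R)$.
- The ramp $\alpha_1$ is supported in $[0,3]$ and equals one on $[1,2]$. The ramp $\alpha_2$ is supported in $[3,6]$ and equals one on $[4,5]$. The ramp $\alpha_3$ vanishes on $(-\infty,6]$ and equals one on $[7,\infty]$.

Define

$$
\begin{aligned}
F_\theta(a,y)=\zeta(a,y)\Big[\,&\alpha_1(\theta)\sum_i\log\cosh(Ra_i)
+\alpha_2(\theta)\,R\,\chi(a)\,\langle f(\operatorname{sgn}a),y\rangle\\
&+\alpha_3(\theta)\,R\,\chi(y)\,\mathbf 1_S(\operatorname{sgn}y)\,\|y\|_1\Big].
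\end{aligned}
\tag{3}
$$

The first term turns noise into random signs in $a$. The second writes their image under $f$ into $y$. The third holds $y$ in place while $a$ relaxes to a Gaussian.

The cutoffs make $F$ smooth, with polynomially bounded first and second derivatives. Each of its three terms has size at most $3dR^2$. Near any point, $F$ is determined by one evaluation of $f$ and one membership test.

We turn a scheme into three instances. Two of them use the product prior

$$
p_{\rm mix}=\mathcal N(0,I_m)\otimes\big(\tfrac12\mathcal N(-R,1)+\tfrac12\mathcal N(R,1)\big)^{\otimes n}.
$$

Its scores are explicit, since $\log(p_t/\gamma)=\sum_j\log\cosh(R_ty_j)-nR_t^2/2$ with $R_t=Re^{-(T-t)}$.

**(I) Bounded reward.** Let $x=(a,y)$, $d=m+n$ and $p_{\rm data}=p_{\rm mix}$. Set

$$
r=-2d\,\big(1-\chi(y)\mathbf 1_S(\operatorname{sgn}y)\big),
\qquad
G=\tfrac12F_t-\log(p_t/\gamma).
$$

**(II) Reward-gradient guidance.** Let $x=(a,y,\tau)$, $d=m+n+1$ and $p_{\rm data}=\gamma$. Put $\vartheta(u)=-\log(1-u)$ for $u<1$ and $\vartheta(u)=\infty$ otherwise. Set

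$$
r=\Lambda\tau+F_{\vartheta(\tau/\Lambda)}(a,y),
\qquad
G=r/2 .
$$

The coordinate $\tau$ acts as a clock. Each $\alpha_i\circ\vartheta$ is locally constant outside $[0,1-e^{-7}]$, so $r$ is regular.

**(III) Linear inverse problem.** For a scheme from Lemma 2.4, keep the prior and guidance of (I), and set

$$
r=-\frac{\|Ay-Rb\|^2}{2d^6}.
$$

Then $q$ is the posterior after observing $Ay+d^3\xi=Rb$, where $\xi$ is standard Gaussian.

Let $c_s=(0,Rs)$ in (I) and (III), and $c_s=(0,Rs,\Lambda)$ in (II). Write $\mathcal N_s=\mathcal N(c_s,I_d)$.

**Lemma 2.5 (Guided law).** In all three instances, $\mathrm{TV}\big(\mu,\sum_s\nu(s)\mathcal N_s\big)\le e^{-d}$.

**Lemma 2.6 (Accuracy).** Suppose the scheme has imbalance $\beta\varepsilon$ and error $\eta$. Put $\delta_d=0$ in (I) and (II), and $\delta_d=d^{-2}$ in (III). Then the guidance is $\big(\varepsilon+O(\delta_d),\,O(\eta+e^{-d})\big)$-accurate, and

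$$
q(y_1>0)=\frac{1+\beta\varepsilon}{2}+O(\delta_d+\eta+e^{-d}).
$$

In (I) we also have $Z=2^{-n}|S|+O(e^{-2d})$.

These two lemmas are proved in Appendix A.

## 3 Theoretical Analysis: The Cost of Removing the Remaining Bias

We write $\hat\mu$ for the output law of an algorithm on a given instance. The lower bounds hold on average over a random instance, and hence in the worst case. All proofs are in Appendix C.

**Theorem 3.1 (Debiasing can cost as much as unguided sampling).** Let $\varepsilon\in(0,1/2]$ and $2\le K\le2^{d/20}$. There is a random instance with prior $p_{\rm mix}$ and regular $r,G$ for which $r\le0$, $KZ=1+o(1)$, and the guidance is always $(\varepsilon,\eta_d)$-accurate. Every algorithm making at most $N$ queries satisfies

$$
\mathbb E\,\mathrm{TV}(\hat\mu,q)\ \ge\ \frac\varepsilon2\Big(1-\frac{2N}{K}\Big)-\eta_d .
$$

The same lower bound holds for the mean absolute error of any $N$-query estimate of $q(y_1>0)$.

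The order $K$ is sharp. Draw up to $N$ samples from the prior, accept each with probability $e^r$, and return the first accepted one. If all are rejected, return a guided sample. The output law is $q+(1-Z)^N(\mu-q)$.

Thus, for $\varepsilon\gg\eta_d$, halving the bias takes $\Theta(1/Z)$ queries on these instances. **This is the cost of drawing an exact sample with no guidance at all.**

The guidance in Theorem 3.1 was designed separately from the reward. Exponential hardness does not need that freedom.

**Theorem 3.2 (Reward-gradient guidance can be unimprovable).** Let $\varepsilon\in(0,1/2]$ and $p_{\rm data}=\gamma$. There is a random regular reward $r$ for which $G=r/2$ is always $(\varepsilon,\eta_d)$-accurate, while every algorithm making at most $2^{d/40}$ queries satisfies

$$
\mathbb E\,\mathrm{TV}(\hat\mu,q)\ \ge\ \frac\varepsilon2\big(1-2^{1-d/40}\big)-\eta_d .
$$

Here (2) is the Langevin diffusion for $q$, started from $\gamma$ and run for time $2d$. One trajectory achieves error at most $\varepsilon/2+\eta_d$. No corrector within the stated budget improves on that by more than an exponentially small amount. This is compatible with consistency as the number of particles tends to infinity, but it shows that convergence may begin only after exponentially many evaluations.

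The next result allows the algorithm to inspect the instance. It therefore also covers polynomial-time training and fine-tuning.

**Theorem 3.3 (Hardness for fully described instances).** Under Assumption 2.3, each of the following classes contains a polynomial-time samplable family of instances, of dimension $d=\mathrm{poly}(k)$, with $r$ and $G$ computable in polynomial time:

1. linear inverse problems with Gaussian noise, prior $p_{\rm mix}$ and regular guidance;
2. problems with prior $\gamma$, a regular reward and $G=r/2$.

The guidance is always $(\varepsilon+o(1),\eta_d)$-accurate, where $\varepsilon\in[\varepsilon_0,\varepsilon_1]$ is given with the instance. Every randomized polynomial-time algorithm that receives the full description satisfies

$$
\mathbb E\,\mathrm{TV}(\hat\mu,q)\ \ge\ \tfrac12\mathbb E\varepsilon-o(1)\ \ge\ \mathbb E\,\mathrm{TV}(\mu,q)-o(1).
$$

The same lower bound holds for estimating $q(y_1>0)$.

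It is natural to ask whether NP-hardness could replace the cryptographic assumption. We examine this for estimation in finite precision.

A sampler is now a Boolean circuit $f$ with output law $\mu$, such as a discretization of (2). A second circuit computes nonnegative integer weights $w$. The target is $q=w/Z$, where $Z=\sum_yw(y)>0$. We assume only the one-sided *coverage* condition

$$
q\big(\{y:q(y)>\kappa\,\mu(y)\}\big)\le\delta .
\tag{4}
$$

An $(\varepsilon,\eta)$-accurate sampler with $\varepsilon\le1$ satisfies (4) with $\kappa=4$ and $\delta=2\eta$.

*Entropy Difference* asks which of two circuits has the larger output entropy, under the promise that the entropies differ by at least one bit. It is complete for the promise class SZK (Goldreich and Vadhan, 1999).

**Theorem 3.4 (Coverage reduces estimation to SZK).** Suppose (4) holds for given $\kappa\ge1$ and $0<\delta\le1/100$. With an Entropy Difference oracle, one can estimate $Z$ to relative error $8\delta$, and $q(E)$ to additive error $60\delta$ for any event $E$ given by a circuit. The running time is polynomial in the circuit sizes, $\kappa$ and $1/\delta$. The oracle may answer arbitrarily outside its promise.

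Consequently, for polynomially bounded $\kappa$ and $1/\delta$:

1. These tasks take randomized polynomial time if Entropy Difference does.
2. They are not NP-hard under randomized Turing reductions unless the polynomial hierarchy collapses.

Without (4), estimating $Z$ includes approximately counting the solutions of a circuit, which is NP-hard. So good guidance does lower the complexity of estimation. Under Assumption 2.3 it does not make the problem easy, because the schemes of Lemma 2.4 satisfy (4) with $w=\mathbf 1_S$, $\kappa=4$ and exponentially small $\delta$.

## 4 Conclusion

Accuracy of the guided output is not enough for efficient approximation-free inference-time scaling. The conditioned weight (1) can be almost constant while its remaining variation is computationally inaccessible. A general guarantee needs further assumptions, for example on intermediate values or on the geometry of the target.

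Our instances are worst-case constructions and make no prediction about typical trained models. Their accuracy includes an exponentially small additive term, which we have not removed. Theorem 3.2 treats the guidance scale $1/2$ only. Theorem 3.4 estimates probabilities and does not provide a sampler in total variation.

## Appendix A. Analysis of the Diffusion Instances

### A.1 Proof of Lemma 2.5

In every instance, (2) reads $dX_t=(-X_t+\Phi_t)\,dt+\sqrt2\,dW_t$ with a globally Lipschitz drift. We call $\Phi_t$ the *force*. Its $(a,y)$-component is $\nabla F_{\theta_t}(a_t,y_t)$, where $\theta_t=t$ in (I) and (III), and $\theta_t=\vartheta(\tau_t/\Lambda)$ in (II).

**Step 1: Control of the noise.** Define

$$
\xi_t=e^{-t}X_0+\sqrt2\int_0^te^{-(t-u)}dW_u,
\qquad
M^i_t=\sqrt2\int_0^te^{-(t-u)}\tanh(Ra_{i,u})\,dW^i_u .
$$

Then $\xi$ is a stationary Ornstein–Uhlenbeck process, and

$$
X_t=\xi_t+\int_0^te^{-(t-u)}\Phi_u\,du .
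\tag{5}
$$

Let $\mathcal G$ be the event that $\sup_{t\le T}\|\xi_t\|_\infty\le d$ and $\sup_{t\le8}\max_i|M^i_t|\le d$. Gaussian tail bounds at integer times and the exponential martingale inequality give

$$
\mathbb P(\mathcal G^c)\le CdTe^{-cd^2}=o(e^{-d}).
$$

**Step 2: The clock.** In (II), the force on $\tau$ equals $\Lambda+O(dR^2/\Lambda)=\Lambda(1+O(1/d))$ everywhere. On $\mathcal G$, equation (5) gives $\tau_t/\Lambda=1-e^{-t}+O(1/d)$. Hence

$$
|\theta_t-t|\le\tfrac14\quad(0\le t\le8),
\qquad
\theta_t>7\quad(8\le t\le T).
\tag{6}
$$

These relations are immediate in (I) and (III).

**Step 3: Writing the sample.** Let $\sigma$ be the sign vector of $a$ at time $2$, and let $s=f(\sigma)\in S$. We claim that on $\mathcal G$:

- (i) $\|(a_t,y_t)\|_\infty<2R$ for $t\in[0,T]$;
- (ii) $\min_i|a_{i,t}|>1$ for $t\in[2,8]$;
- (iii) $\min_js_jy_{j,t}>1$ for $t\in[5,T]$.

Suppose otherwise, and let $\rho$ be the infimum of the times at which one of these fails. By (6), $\alpha_2$ is active only during $[2.75,6.25]$, and $\alpha_3$ only after time $5.75$. Before $\rho$, the cutoffs in every active term of (3) therefore equal one near the current point. Moreover $\operatorname{sgn}a_t=\sigma$ while $\alpha_2$ is active, and $\operatorname{sgn}y_t=s$ while $\alpha_3$ is active. The forces on $a_i$ and $y_j$ are thus

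$$
\alpha_1R\tanh(Ra_i)
\qquad\text{and}\qquad
(\alpha_2+\alpha_3)Rs_j .
$$

Both have size at most $R$. By (5), $\|(a_t,y_t)\|_\infty\le R+d$ for $t\le\rho$.

For (ii), put $g(z)=R^{-1}\log\cosh(Rz)$, so that $\max(0,|z|-1)\le g(z)\le|z|$. By Itô's formula, the drift of $g(a_i)$ before $\rho$ is

$$
-a_i\tanh(Ra_i)+\alpha_1R\tanh^2(Ra_i)+R\operatorname{sech}^2(Ra_i)\ \ge\ \alpha_1R-g(a_i)-1 .
$$

By (6), $\alpha_1=1$ during $[1.25,1.75]$. For $2\le t\le\min(8,\rho)$, integration gives

$$
|a_{i,t}|\ \ge\ R\int_0^te^{-(t-u)}\alpha_1(\theta_u)\,du-1+M^i_t\ \ge\ \tfrac12e^{-7}R-1-d\ >\ 2 .
$$

For (iii), we have $\alpha_2=1$ during $[4.25,4.75]$ and $\alpha_3=1$ after time $7.5$. For $5\le t\le\rho$, it follows that

$$
s_jy_{j,t}\ \ge\ R\int_0^te^{-(t-u)}(\alpha_2+\alpha_3)(\theta_u)\,du-d\ \ge\ \tfrac12e^{-4}R-d\ >\ 2 .
$$

Every condition that applies at time $\rho$ holds there with a strict margin. Continuity contradicts the definition of $\rho$, which proves the claim.

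**Step 4: The seed is uniform.** Let $X'$ solve the same SDE, with the same initial point and noise, but with $\alpha_2=\alpha_3=0$. Its law is invariant under changing the sign of any $a_i$, and it has a density at time $2$. The signs of its scratch register at that time are therefore uniform.

On $\mathcal G$, the processes $X$ and $X'$ agree up to time $2$, by (6) and pathwise uniqueness. Hence the law of $s$ is within $\mathbb P(\mathcal G^c)$ of $\nu$ in total variation.

**Step 5: Erasure.** On $\mathcal G$, the force equals $c_s$ throughout $[8,T]$. On that event $X_T$ equals

$$
\widetilde X_T=c_s+e^{-(T-8)}(X_8-c_s)+\sqrt2\int_8^Te^{-(T-u)}dW_u .
$$

Given the history up to time $8$, the variable $\widetilde X_T$ is Gaussian with covariance $(1-e^{-2(T-8)})I_d$. The event $\{\|X_8-c_s\|\le d^7\}$ is determined by that history and contains $\mathcal G$. On it, Pinsker's inequality puts the conditional law within $Cd^7e^{-2d}$ of $\mathcal N_s$. Adding the errors from Steps 1, 4 and 5 gives a total below $e^{-d}$. ∎

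### A.2 Proof of Lemma 2.6

Let $\bar q=|S|^{-1}\sum_{s\in S}\mathcal N_s$. We first compare $q$ with $\bar q$. We use the fact that if two positive measures are at $L^1$ distance $e_0$ and one has mass $m_0$, then their normalizations are within $e_0/m_0$ in total variation.

Under $\mathcal N_s$, the cube $\mathcal C_s=\{\|(a,y-Rs)\|_\infty\le R/2\}$ has probability at least $1-2de^{-R^2/8}$.

**Step 1: Instance (I).** On $\mathcal C_s$, the value of $e^r$ is $1$ if $s\in S$ and $e^{-2d}$ otherwise. Also $e^r\le1$ everywhere. Thus

$$
\Big\|p_{\rm mix}e^r-2^{-n}\sum_{s\in S}\mathcal N_s\Big\|_1\le2e^{-2d}.
$$

This gives the formula for $Z$. Since $2^{-n}|S|\ge2^{-d}$, it also gives $\mathrm{TV}(q,\bar q)\le e^{-d}$.

**Step 2: Instance (II).** The target is proportional to $e^{F_{\vartheta(\tau/\Lambda)}}$ times the probability measure $\mathcal N(0,I_{m+n})\otimes\mathcal N(\Lambda,1)$. Replacing the exponent by $F_\infty$ affects only the region $\tau<(1-e^{-7})\Lambda$. It changes the measure in $L^1$ by at most $e^{3dR^2-c\Lambda^2}\le1$.

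Outside the orthants indexed by $S$ we have $F_\infty=0$, so that region has mass at most one. On the orthant of $s\in S$ we have $F_\infty\le R\langle s,y\rangle$, with equality on $\mathcal C_s$. The part of the measure on this orthant therefore lies between $e^{nR^2/2}\mathbf 1_{\mathcal C_s}\mathcal N_s$ and $e^{nR^2/2}\mathcal N_s$. Consequently

$$
\mathrm{TV}(q,\bar q)\le2e^{-nR^2/2}+2de^{-R^2/8}\le e^{-d}.
$$

**Step 3: Instance (III).** Under $\mathcal N_s$, the bound $\|y-Rs\|\le d$ holds except with probability $e^{-d^2/4}$. Suppose it holds, and recall that $\|A\|_{\rm op}\le d$.

If $s\in S$, then $r\ge-1/(2d^2)$. If $s\notin S$, integrality gives $\|As-b\|\ge1$. Then $\|Ay-Rb\|\ge R-d^2$, so $r\le-d^4/4$. With $\bar r=\max\{r,-1/(2d^2)\}$, we obtain

$$
\Big\|2^np_{\rm mix}e^r-e^{\bar r}\sum_{s\in S}\mathcal N_s\Big\|_1\le2^n\big(e^{-d^2/4}+e^{-d^4/4}\big).
$$

The second measure has mass at least $1/2$. Hence $q$ is within $e^{-d}$ of a law whose density relative to $\bar q$ is uniformly $1+O(d^{-2})$.

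**Step 4: Conclusion.** Let $\bar q_\pm$ be the uniform mixture of the $\mathcal N_s$ over $s\in S_\pm$. By Lemma 2.5, $\mu$ is within $\eta+e^{-d}$ of $\frac12\bar q_++\frac12\bar q_-$. The measure $\bar q$ is within $\eta$ of

$$
\tfrac{1+\beta\varepsilon}2\,\bar q_++\tfrac{1-\beta\varepsilon}2\,\bar q_- .
$$

The density of this mixture relative to $\frac12\bar q_++\frac12\bar q_-$ lies in $[1-\varepsilon,1+\varepsilon]$. Together with Steps 1–3, this proves the accuracy claim. Finally, $\operatorname{sgn}y_1=\pm1$ under $\bar q_\pm$ except with probability $e^{-R^2/2}$, which gives the value of $q(y_1>0)$. ∎

## Appendix B. Sets of Hidden Size

### B.1 Proof of Lemma 2.2

**Step 1: Construction.** Put $B=2^{n-1}$ and $M=2^{m-1}$. For each label $\ell=\pm1$, let

$$
k_\ell=\big\lceil(1+\ell\beta\varepsilon)B/K\big\rceil .
$$

Then $B/(2K)\le k_\ell\le B$. Choose the following bijections independently and uniformly:

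- $\rho_\ell$ from the inputs with label $\ell$ to $\{0,\dots,M-1\}$;
- $\pi_\ell$ from $\{0,\dots,B-1\}$ to the output strings with label $\ell$.

For an input $\sigma$ with label $\ell$, set

$$
f(\sigma)=\pi_\ell\big(\rho_\ell(\sigma)\bmod k_\ell\big),
\qquad
S_\ell=\pi_\ell(\{0,\dots,k_\ell-1\}).
$$

Given its label, the output is within $B/M\le2^{-n}$ of uniform on $S_\ell$. Rounding changes the proportions of the labels by $O(K2^{-n})$. The scheme therefore has the stated imbalance and error. Also $|S|=2^n/K+O(1)$.

**Step 2: An ideal oracle.** We may assume $2N\le B/2$, since otherwise the bound is trivial. Call a string *seen* once it has been tested or returned. The ideal oracle answers repeated queries consistently and treats returned strings as members. It answers all other queries as follows.

- A new evaluation with label $\ell$ returns a uniform unseen string with that label.
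- A test of an unseen string with label $\ell$ returns an independent $\mathrm{Bernoulli}(k_\ell/B)$ bit.

Consider the real oracle after $j<2N$ queries. Condition on $\beta$, the transcript, the values of $\rho_\ell$ at queried inputs, and the indices under $\pi_\ell$ of seen strings. The remaining parts of the bijections are uniform.

A new evaluation returns a seen string with probability at most

$$
\frac{j\lceil M/k_\ell\rceil}{M-j}\le\frac{4j}{k_\ell}\le\frac{8jK}{B}.
$$

Otherwise it returns a uniform unseen string. A new membership test succeeds with probability $(k_\ell-j_1)/(B-j_2)$ for some $0\le j_1\le j_2\le j$. This differs from $k_\ell/B$ by at most $2j/B$.

Coupling the answers one at a time shows that, for each $\beta$, the real and ideal transcripts are within $O(N^2K/B)$ in total variation.

**Step 3: Dependence on the sign.** In the ideal oracle, only new membership tests depend on $\beta$. Changing $\beta$ changes each success probability by at most $2\varepsilon/K+1/B$. The two real transcript laws are therefore within $2N\varepsilon/K+O(N^2K/B)$. The lemma follows from

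$$
\mathbb E[\beta\hat q]=\tfrac12\big(\mathbb E[\hat q\mid\beta=1]-\mathbb E[\hat q\mid\beta=-1]\big).
\qquad∎
$$

### B.2 Proof of Lemma 2.4

**Step 1: A subspace that can be sampled and recognized.** Fix a pairing group of order $P$. For $j\in\{1,2\}$, choose a uniform $j$-dimensional subspace $U\subset\mathbb Z_P^3$. Choose uniform pairs $u_1,u_2$ spanning $U$ and $w_1,w_2$ spanning $U^\perp$. Let $\mathcal D_j$ be the law of

$$
[u_1]_1,\quad[u_2]_1,\quad[w_1]_2,\quad[w_2]_2 .
$$

The set $[U]_1\subset\mathbb G_1^3$ has $P^j$ elements. It can be sampled uniformly as $[z_1u_1+z_2u_2]_1$ with uniform $z_1,z_2$. It can also be recognized: the pairing tests from $[u]_1$ whether $\langle u,w_1\rangle=\langle u,w_2\rangle=0$.

**Step 2: Its dimension is hidden.** We show that $\mathcal D_1$ and $\mathcal D_2$ are computationally indistinguishable. Dropping the spanning conditions changes them by $O(1/P)$, which is negligible under SXDH.

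Choose uniformly a line $L$ and a plane $\Pi$ with $L\subset\Pi$. For subspaces $U_1,U_2$, let $\mathcal D(U_1,U_2)$ encode two independent uniform vectors of $U_1$ in $\mathbb G_1$ and two of $U_2^\perp$ in $\mathbb G_2$. It suffices to prove

$$
\mathcal D(\Pi,\Pi)\ \approx\ \mathcal D(L,\Pi)\ \approx\ \mathcal D(L,L).
$$

For the first comparison, take a challenge $[(z_1,z_2,z_3)]_1$. Choose $\Pi$ and a uniform basis $b_1,b_2$ of it, and generate the vectors in $\Pi^\perp$ directly. From the challenge compute

$$
[b_1+z_1b_2]_1,
\qquad
[z_2b_1+z_3b_2]_1 .
$$

The first vector is a uniform nonzero element of $\Pi$. If $z_3=z_1z_2$, the second is a uniform multiple of the first. If $z_3$ is independent, the second is an independent uniform element of $\Pi$. Up to statistical distance $O(1/P)$, these cases give $\mathcal D(L,\Pi)$ and $\mathcal D(\Pi,\Pi)$.

For the second comparison, condition on $L$. Then $\Pi^\perp$ is a uniform line in the plane $L^\perp$. The same reduction applies inside $L^\perp$, using a challenge in $\mathbb G_2$.

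**Step 3: From hidden dimension to hidden imbalance.** Generate groups of orders $P$ and $P'$. For each label $\ell$, independently choose a subspace $U_\ell$ for the first group and $U'_\ell$ for the second. Give them dimensions $(1,2)$ if $\ell=\beta$, and $(2,1)$ otherwise. Publish the data of Step 1 for all four subspaces, and put

$$
S^0_\ell=\{\ell\}\times[U_\ell]_1\times[U'_\ell]_1 .
$$

Then $|S^0_\beta|=PP'^2$ and $|S^0_{-\beta}|=P^2P'$. The label $\beta$ has proportion $P'/(P+P')=(1+\varepsilon)/2$. Four applications of Step 2 show that the published data for the two values of $\beta$ are indistinguishable.

**Step 4: Linear equations.** From the published data, compile a NAND circuit recognizing $S^0_+\cup S^0_-$, with the label as its first input. Pad it to at least $k$ gates. For a gate with inputs $u,v$ and output $o$, introduce a bit $z$ and the equation

$$
u+v+2o=2+z .
$$

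For each $(u,v)\in\{0,1\}^2$ this has exactly one solution $(o,z)\in\{0,1\}^2$, and that solution has $o=\mathrm{NAND}(u,v)$. Add the equation requiring the circuit to accept. The solutions are then in bijection with $S^0_+\cup S^0_-$.

Let $n$ be the number of variables. Passing to $\pm1$ variables and multiplying by two gives an integer system $As=b$. It has at most $n$ rows, each of norm at most $3$. Hence $\|A\|_{\rm op}\le3\sqrt n$.

The circuit $f$ uses one bit for the label and $2n$ bits for each of four exponents, reduced modulo $P$ or $P'$. It computes the corresponding element of $S^0_\ell$, followed by all gate and auxiliary bits. Since $P,P'\le2^n$, the reductions cause an error of at most $4\cdot2^{-n}$. Finally, $(f,A,b,\varepsilon)$ is computed from the published data alone, so Step 3 gives the third assertion. ∎

## Appendix C. Missing Proofs in Section 3

### C.1 Proofs of Theorems 3.1–3.3

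Let $E=\{y_1>0\}$. For an estimator, let $\hat q$ be its output clipped to $[0,1]$. For a sampler, let $\hat q$ indicate that its output lies in $E$. In either case the mean error is at least $\mathbb E[\beta(q(E)-\hat q)]$. By Lemma 2.6,

$$
\text{mean error}\ \ge\ \tfrac12\mathbb E\varepsilon-\mathbb E[\beta\hat q]-O(\delta_d+\eta+e^{-d}).
\tag{7}
$$

**Proof of Theorem 3.1.** Take $n=\lfloor(d-1)/3\rfloor$ and $m=d-n$, and apply (I) to the scheme of Lemma 2.2. Its error is $O(K2^{-n})=o(\eta_d)$. Lemma 2.6 gives the stated accuracy. Together with $|S|=2^n/K+O(1)$, it also gives $KZ=1+o(1)$.

We may assume $N\le K$, since otherwise the bound is negative. A point query can be answered using one evaluation of $f$ and one membership test. By Lemma 2.5, a sample from $\mu$ can be simulated within $e^{-d}$ using one evaluation of $f$. Lemma 2.2 therefore gives

$$
\mathbb E[\beta\hat q]\le\frac{N\varepsilon}{K}+O\big(2^{3d/20-d/3}\big)+Ne^{-d}=\frac{N\varepsilon}{K}+o(\eta_d).
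$$

Substituting into (7) proves the theorem. ∎

**Proof of Theorem 3.2.** Repeat the argument with instance (II), the same $n$, $m=d-n-1\ge2n$ and $K=2^{d/20}$. For $N\le2^{d/40}$ we have $2N/K\le2^{1-d/40}$. ∎

**Proof of Theorem 3.3.** Apply (III) or (II) to the scheme of Lemma 2.4. Since $d\le9n+2$, its error is $O(2^{-d/9})=o(\eta_d)$. Lemma 2.6 gives the stated accuracy, and hence $\mathrm{TV}(\mu,q)\le\varepsilon/2+o(1)$.

The formulas of Section 2.3 produce the instance from $(f,A,b)$ in polynomial time. By Lemma 2.4, $\mathbb E[\beta\hat q]$ is negligible for every polynomial-time algorithm. Equation (7) completes the proof. ∎

### C.2 Proof of Theorem 3.4

Entropies are in nats. Suppose $f$ uses $m$ random bits. Multiplying $w$ by $2^m$, and undoing this at the end, we may assume $Z\ge2^m$.

**Step 1: Two samplable distributions.** Let $\lambda\ge2^m$ be a power of two. Pad the seed of $f$ with unused bits, so that a uniform seed $\sigma$ has $\lambda$ possible values. Put $Y=f(\sigma)$ and $M(y)=1+w(y)$.

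Choose a polynomially bounded $L$ with $2^L\ge\lambda$ and $2^L\ge\max_yM(y)$. Let $h$ be a uniform polynomial of degree at most three over $\mathbb F_{2^L}$. Its values at distinct seeds are uniform and four-wise independent, and we read them as integers. With an independent uniform $U\in\{0,\dots,2^L-1\}$, define

$$
\mathsf X=\big(Y,\ h,\ h(\sigma)\bmod M(Y)\big),
\qquad
\mathsf X'=\big(Y,\ h,\ U\bmod M(Y)\big).
$$

Both are sampled by polynomial-size circuits. Let $\Delta_\lambda=H(\mathsf X')-H(\mathsf X)$.

**Step 2: The entropy deficit of one output.** Fix $y$ with $\mu(y)>0$ and $w(y)>0$. It has $J=\lambda\mu(y)$ seeds. Write $M=M(y)$ and

$$
z=\frac{M-1}{J}=\frac{w(y)}{\lambda\mu(y)} .
$$

Let $u$ be the law of $U\bmod M$, so that $u_i\ge1/(2M)$. Let $\hat u$ be the empirical law of $h(\sigma)\bmod M$ over the $J$ seeds. Since $\mathbb E_h\hat u=u$,

$$
D(y):=H(u)-\mathbb E_hH(\hat u)=\mathbb E_h\,\mathrm{KL}(\hat u\,\|\,u)=\sum_iu_i\,\mathbb E_h\,\varphi(e_i),
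$$

where $e_i=\hat u_i/u_i-1$ and $\varphi(t)=(1+t)\log(1+t)-t$. Outputs with $w(y)=0$ have no deficit. The chain rule gives $\Delta_\lambda=\sum_y\mu(y)D(y)$.

For $t\ge-1$ we have

$$
0\le\varphi(t)\le t^2,
\qquad
|\varphi(t)-t^2/2|\le|t|^3/2 .
$$

The last bound follows from the power series on $[-1,0]$, and from $1-t\le\varphi''(t)\le1$ on $[0,\infty)$.

Pairwise independence gives $v_i:=\mathbb Ee_i^2=(1-u_i)/(Ju_i)$. Hence $\sum_iu_iv_i=z$, and $0\le D(y)\le z$.

Now suppose $z\le1$. Since $M\ge2$, we have $v_i\le1/(Ju_i)\le4z$. Four-wise independence gives

$$
\mathbb Ee_i^4\le3v_i^2+\frac{v_i}{(Ju_i)^2}\le28\,z\,v_i .
$$

By Cauchy–Schwarz, $\mathbb E|e_i|^3\le6\sqrt z\,v_i$. Therefore

$$
|D(y)-z/2|\le3z^{3/2}\qquad(z\le1).
\tag{8}
$$

**Step 3: The normalizing constant as an entropy difference.** Put $g(y)=2D(y)/z\in[0,2]$, with $g(y)=0$ when $\mu(y)w(y)=0$. Then

$$
2\lambda\Delta_\lambda=\sum_yw(y)\,g(y).
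$$

Let $\omega=\delta^2/\kappa$, and call $\lambda$ *valid* if $\lambda\ge Z/\omega$. For valid $\lambda$, every $y$ with $0<q(y)\le\kappa\mu(y)$ has $z\le\delta^2$. By (8), such $y$ satisfy $|g(y)-1|\le6\delta$. By (4), the remaining points have $q$-mass at most $\delta$. Hence

$$
\left|\frac{2\lambda\Delta_\lambda}{Z}-1\right|\le7\delta
\qquad\text{for every valid }\lambda .
\tag{9}
$$

**Step 4: Using the oracle.** For $j=0,1,2,\dots$, compare $t$ independent copies of $\mathsf X'$ with $t$ independent copies of $\mathsf X$ followed by $j$ uniform bits. The first $j$ for which the oracle declares the latter entropy larger is within $2$ of $t\Delta_\lambda/\log2$, whatever it answers outside the promise. We can thus compute $\hat\Delta_\lambda$ with $|\hat\Delta_\lambda-\Delta_\lambda|\le\delta\omega/16$ in polynomial time.

The circuit for $w$ gives an upper bound on $Z$ with polynomially many bits, and so a valid starting value of $\lambda$. Halve $\lambda$ until $\hat\Delta_\lambda\ge\omega/8$. At the smallest valid power of two, (9) gives $\Delta_\lambda\ge(1-7\delta)\omega/4$. The search therefore stops at a valid $\lambda$, provided $\delta\le1/50$.

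At that point $|\hat\Delta_\lambda-\Delta_\lambda|\le\delta\hat\Delta_\lambda/2$. By (9), the estimate $\hat Z=2\lambda\hat\Delta_\lambda$ has relative error at most $8\delta$.

**Step 5: Events and consequences.** Let $w'=w(1+\mathbf 1_E)$, with total mass $Z'=Z(1+q(E))$. Its normalized law is at most $2q$, so it satisfies (4) with parameters $(2\kappa,2\delta)$. Step 4 estimates $Z'$ to relative error $16\delta$. Then $\hat Z'/\hat Z-1$ is within $48\delta/(1-8\delta)\le60\delta$ of $q(E)$.

The first consequence follows by replacing the oracle with an amplified randomized algorithm. For the second, Mahmoody and Xiao (2010) prove $\mathrm{BPP}^{\mathrm{SZK}}\subseteq\mathrm{AM}\cap\mathrm{coAM}$, allowing queries outside the promise. NP-hardness would thus imply $\mathrm{coNP}\subseteq\mathrm{AM}$, which collapses the polynomial hierarchy (Boppana et al., 1987). ∎
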